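# A Sharp Recovery Threshold for Nested Pairs Scaffolding of Random Genomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested Pairs Scaffolding assembles a circular genome by maximising a count of non-crossing inverted contig pairs. We ask when the maximiser is the true genome. We consider error-free data from a random genome with an inverted repeat made of $k$ blocks and with $n$ uniformly dispersed two-copy repeats, all separated by unique contigs. For $k\sim cn/\log_2 n$ we prove a sharp threshold at
$$c^*=2(1+\sqrt2)\,e^{-\sqrt2}\approx1.174 .$$
If $c>c^*$, then with high probability every optimal solution correctly assembles all but a vanishing fraction of the sections between consecutive blocks. If $c<c^*$, no method asymptotically recovers more than an explicit fraction of them, smaller than $0.414$. A quadratic-time algorithm comes arbitrarily close to this fraction for $c<c^*$, and arbitrarily close to $1$ for $c>1.372$.

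**Keywords:** Genome assembly · Scaffolding · Inverted repeat · Circuit partition · Planted model · Phase transition

## 1 Introduction

A genome assembler first produces contigs and then has to arrange them along the molecule, a task known as *scaffolding*. Repeats make this task ambiguous, because the links between contigs do not say which way into a repeat belongs with which way out. Epain and Andonov [6] proposed to resolve the ambiguity for chloroplast genomes from their shape alone. These genomes contain a long inverted repeat, so one searches for the scaffold with the most nested inverted pairs. They proved that this *Nested Pairs Scaffolding Problem* (NPSP) is NP-hard and solved it by integer programming. The method was later extended to direct repeats [7].

In both papers, the evidence that the optimum resembles the genome is experimental. There is a reason for caution: every other repeat offers a routing choice, and a maximiser can use these choices to create nested pairs that the genome does not have. How many dispersed repeats can the objective tolerate, and could another method tolerate more?

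We answer both questions in a random model with error-free data, $k$ blocks in the inverted repeat and $n$ dispersed two-copy repeats. With $k\sim cn/\log_2n$, the NPSP optimum is almost entirely correct for $c>c^*$, and for $c<c^*$ no method is. In this model the nested pairs objective therefore has the best possible threshold. We also determine the best achievable accuracy for every $c\ne c^*$. It jumps from about $41.3\%$ to $100\%$ at $c^*$ (Table 1).

**Table 1.** Best asymptotic fraction of correctly assembled sections. The function $\rho$ and the constant $c^\circ\approx1.371$ are defined in Section 2.3.

| Range | Best fraction | Reached by |
|---|---|---|
| $0<c<c^*$ | $\rho(c)<0.414$ (Theorem 2) | peeling, within any $\eta>0$ (Theorem 3) |
| $c^*<c\le c^\circ$ | $1$ | NPSP (Theorem 1) |
| $c>c^\circ$ | $1$ | NPSP, and peeling within any $\eta>0$ |

We know of no earlier recovery guarantee for NPSP. The closest results are thresholds for scaffolding from noisy long-range contact data [3,5] and for planted regular subgraphs [8]. There the hidden object is a set of edges among false ones. Here every link is true, and only the routing through the repeats is hidden. The ambiguity caused by random repeats is studied in [2,12], without a nested structure to resolve it.

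Three tools are borrowed. We describe genomes by circuit partitions of 4-regular graphs, as is classical (see [4]). Our impossibility proof uses the planting argument of [1,11], also used in [8]. Our algorithm follows the peeling decoders of erasure codes [9], and the relation between $c^*$ and $c^\circ$ parallels the Maxwell construction for such codes [10].

## 2 Problem Description

Logarithms are in base 2. We fix $c>0$ and let $n\to\infty$ with $k=(c+o(1))\,n/\log n$. We write *whp* for "with probability tending to 1". Error terms are uniform over the sets, states and solutions concerned.

### 2.1 Definitions and Notations

**Nested Pairs Scaffolding** The input consists of contigs with multiplicities, links between oriented contigs, and a seed contig of multiplicity one. A *solution* has two parts:

- a closed walk along the links, through the seed, that uses no contig more often than its multiplicity;
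- a set of pairwise non-crossing *inverted fragments*, each made of two occurrences of one contig in opposite orientations.

The walk need not use every contig. The *score* is the number of chosen fragments, plus the number of pairs of them that are consecutive on both arms [6].

**Random Genomes** There are $k$ *blocks* and $n$ *dispersed repeats*, together called *repeats*. A block $u$ is a chain of any number $a_u\ge1$ of contigs. A dispersed repeat is a single contig. Order and orient the blocks uniformly at random and form the circle
$$\text{seed}\quad u_1\,u_2\cdots u_k\quad \bar u_k\cdots\bar u_2\,\bar u_1 ,$$
which has $2k+1$ *gaps*. Interleave with it two copies of every dispersed repeat, uniformly at random and with independent uniform orientations. Finally, put a unique contig, called a *spacer*, between any two consecutive elements.

The instance lists the true multiplicities and exactly the links that occur in this genome. With all contigs of its blocks chosen as fragments, the genome is a solution of score $S^*=\sum_u(2a_u-1)$.

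**Ports** We use the following equivalent description. Each repeat has two *ports* at each of its two ends, and the seed has one port at each end. A *passage* is an ordered pair of ports at opposite ends of a repeat. It stands for an oriented copy.

A *genome* is a sequence of $2(n+k)$ passages that uses every repeat port once, and whose block passages follow the above pattern for some order and orientation. We draw a genome $g$ uniformly from the set $\Omega$ of all genomes and close it through the seed. The instance is the perfect matching $H$ of ports that joins each exit port to the next entry port. The edges of $H$ are the spacers.

The $2n$ positions of the dispersed passages are called *sites*. The *skeleton* of $g$ consists of its block passages and the number of sites in each gap. Given the skeleton, the dispersed repeats induce a uniformly random perfect matching of the sites.

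### 2.2 Modelling Scaffolds as Circuit Partitions

**States** The four ports of a repeat can be paired in three ways. The two *transitions* pair ports at opposite ends. The *fold* pairs ports at the same end. A *state* $\sigma$ chooses a pairing for every repeat and pairs the two ports of the seed. Then $H\cup\sigma$ is a disjoint union of alternating cycles, the *circuits* of $\sigma$. Let $\lambda(\sigma)$ be their number. The next lemma is standard.

**Lemma 1.**

1. *If the two pairs of a repeat lie on different circuits, changing its pairing merges these circuits. If they lie on the same circuit, one of the two possible changes splits it in two, and the other leaves a single circuit.*
2. *Changes at $z$ repeats raise $\lambda(\sigma)$ by $z$ if and only if each of them is a splitting change in $\sigma$ and no two of the repeats cross on a circuit of $\sigma$.*

*Proof.* Part 1 follows by inspection. So the total increase is $z$ exactly when, in whatever order they are made, all the changes split. After one splitting change, a repeat that crossed the changed one lies on two different circuits. A repeat that did not cross it keeps its splitting change. Part 2 follows by induction. □

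**Sections** The *true state* $\sigma^*$ folds every block and uses the transition of $g$ at every dispersed repeat. Its circuits $L_0,\dots,L_k$ are the *sections*. For $0<i<k$, the section $L_i$ consists of the gap between $u_i$ and $u_{i+1}$ and the facing gap on the other arm. The section $L_0$ consists of the seed and its two gaps, and $L_k$ is the middle gap. We identify sections with their indices.

A *mark* is either the pair of seed ports or one of the $2k$ pairs obtained by folding the blocks. Every section has two marks, except $L_k$, which has one.

For a set $B$ of sections, let $s(B)$ be its number of sites. Let $R(B)$ be the set of dispersed repeats with both copies in $B$, and put $r(B)=|R(B)|$.

**Accuracy** An *estimator* is any map, possibly randomised, from $H$ to a family of port-disjoint circuits. Its *accuracy* is the fraction of the $k+1$ sections that belong to this family.

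A solution of NPSP gives such a family as follows. Say that it *pairs* a repeat if it chooses one of that repeat's contigs as a fragment. The walk traverses repeats from end to end and uses each port at most once. It is therefore a circuit of some state without folds.

Now fold the $m$ paired repeats. Each is traversed in both directions, so its fold is the splitting change. By Lemma 1 the walk breaks into $m+1$ circuits. The solution *recovers* the sections that are among them. For such a section, it has the right contigs in the right order and orientation in each gap, up to the flip-flop inversions between the two copies of a block.

A paired block contributes at most $2a_u-1$ to the score, and a paired dispersed repeat contributes 1. The spacers prevent any contiguity between different repeats. Hence
$$\text{score}-S^*\le m-k. \tag{1}$$

**Section Graph** Let $\Gamma$ be the multigraph on the sections in which each repeat is an edge, joining the sections that contain its two $\sigma^*$-pairs. The blocks form the path $L_0L_1\cdots L_k$. For a state $\sigma$, let $\Gamma_\sigma$ be the spanning subgraph formed by the repeats at which $\sigma\neq\sigma^*$. If $\Gamma_\sigma$ has $\kappa(\sigma)$ components, the *excess* of $\sigma$ is
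$$\xi(\sigma)=\lambda(\sigma)-\kappa(\sigma).$$
To *reset* a repeat is to give it its pairing in $\sigma^*$.

**Lemma 2.**

1. *Each circuit of $\sigma$ lies within one component of $\Gamma_\sigma$. A component of cyclomatic number $\nu$ carries at least one and at most $\nu+1$ circuits. A section is a circuit of $\sigma$ if and only if it meets no edge of $\Gamma_\sigma$.*
2. *If $\xi(\sigma)\ge z$, then $\Gamma_\sigma$ has $z$ dispersed edges whose resetting lowers $\lambda(\sigma)$ by $z$.*

*Proof.* 1. The ports of a component are closed under $H$ and $\sigma$. Starting from $\sigma^*$, the changes along a spanning tree merge its sections into one circuit. Each further change adds at most one circuit. The last claim holds because two different pairings of a repeat have no pair in common.

2. Let $X$ be the set of dispersed edges of $\Gamma_\sigma$. For a state $\tau$, let $G(\tau)$ be the multigraph on the circuits of $\tau$ in which each repeat of $X$ joins the circuits containing its two pairs. Its components correspond to those of $H\cup\tau$ after the four ports of each repeat in $X$ are identified. Their number thus does not depend on the pairings that $\tau$ chooses on $X$.

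Let $\tau$ be $\sigma$ with $X$ reset. Then $\Gamma_\tau$ is a subgraph of a path, so each of its components carries one circuit. Hence $G(\tau)$, and with it $G(\sigma)$, has $\kappa(\sigma)$ components. A spanning forest of $G(\sigma)$ therefore has $\xi(\sigma)$ edges. Resetting any $z$ of them performs $z$ merges. □

### 2.3 The Threshold Constants

The analysis is governed by
$$\Psi(B)=r(B)-|B|\log n .$$
Informally, rerouting inside $B$ offers $r(B)$ binary choices, and each new circuit uses up $\log n$ of them. For $\theta\in[0,\infty]$ put
$$\alpha(\theta)=(1+\theta)e^{-\theta},\qquad \beta(\theta)=\Big(1+\theta+\frac{\theta^2}{2}\Big)e^{-\theta},\qquad \psi=\beta^2-c\,\alpha ,$$
all three being $0$ at $\infty$. The derivative of $\beta^2/\alpha$ has the sign of $\beta-\theta\alpha=(1-\theta^2/2)e^{-\theta}$. Therefore
$$\max_\theta\frac{\beta(\theta)^2}{\alpha(\theta)}=\frac{\beta(\sqrt2)^2}{\alpha(\sqrt2)}=\sqrt2\,\beta(\sqrt2)=c^* . \tag{2}$$

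The function $\theta\beta(\theta)$ increases up to the positive root $2.269\ldots$ of $\theta^3=\theta^2+2\theta+2$ and then decreases to $0$. Let $c^\circ=1.371\ldots$ be its maximum. Let $\theta_c$ be the least solution of $\theta\beta(\theta)=c$, with $\theta_c=\infty$ when $c>c^\circ$, and define
$$\rho(c)=1-\alpha(\theta_c).$$

Suppose that $c<c^*$. Then $\theta_c<\sqrt2$, so $\rho(c)<1-\alpha(\sqrt2)=0.4130\ldots$. Since
$$\psi'(\theta)=\theta e^{-\theta}\big(c-\theta\beta(\theta)\big),$$
the function $\psi$ increases up to $\theta_c$, then decreases, and then increases to $0$. By (2) we have $\psi(\sqrt2)>0$. Hence *for $c<c^*$, the point $\theta_c$ is the unique maximiser of $\psi$ on $[0,\infty]$.*

## 3 Threshold Analysis

Put $K=\lfloor\sqrt{\log n}\rfloor$ and $M=\lfloor n/\sqrt{\log n}\rfloor$. Let $B_\theta$ be the set of sections with more than $\theta n/k$ sites.

### 3.1 Typical Genomes

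**Lemma 3.** *Whp the following hold.*

- *(a) No section has more than $\log^3n$ sites.*
- *(b) For all $\theta$, $|B_\theta|=\alpha(\theta)k+o(k)$ and $s(B_\theta)=2n\beta(\theta)+o(n)$.*
- *(c) For all $B$, $r(B)=s(B)^2/(4n)+o(n)$.*
- *(d) $\Gamma$ has at most $\sqrt n$ cycles of length at most $K$, counting those of length 1 and 2.*

*Proof.* The gap sizes form a uniform composition of $2n$ into $2k+1$ non-negative parts. They are distributed as independent geometric variables of mean $2n/(2k+1)$, conditioned on having sum $2n$. With $N=2n+2k+1$ and $p=(2k+1)/N$, the conditioning event has probability
$$p\cdot\Pr[\mathrm{Bin}(N,p)=Np]\ge \frac1{N(N+1)} .$$
So for (a) and (b) it suffices to obtain superpolynomially small failure probabilities with independent gaps.

With independent gaps, (a) fails with probability $e^{-\Omega(\log^2n)}$. The size of a two-gap section, divided by $n/k$, converges to the law with density $xe^{-x}$. For this law,
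$$\int_\theta^\infty xe^{-x}\,dx=\alpha(\theta),\qquad\int_0^\theta x^2e^{-x}\,dx=2-2\beta(\theta).$$
For fixed $\theta$, apply Hoeffding's inequality to $|B_\theta|$ and to the total size of the sections outside $B_\theta$. After conditioning, this total is $2n-s(B_\theta)$. Monotonicity and continuity make the estimates uniform in $\theta$, which proves (b).

Now fix a skeleton satisfying (a). The mean of $r(B)$ is $\binom{s(B)}2/(2n-1)$. Exchanging partners between two pairs of sites changes $r(B)$ by at most 2. By Azuma's inequality, a deviation of $n/\log^{1/3}n$ has probability $\exp(-\Omega(n/\log^{2/3}n))$. A union bound over the $2^{k+1}$ sets $B$ gives (c).

Every cycle of $\Gamma$ has $j\ge1$ dispersed edges. If its length is at most $K$, it is described by distinct sites $x_1,y_1,\dots,x_j,y_j$. Here the section indices of $x_i$ and $y_i$ differ by less than $K$, and $y_i$ is matched to $x_{i+1}$, cyclically. There are at most $(4Kn\log^3n)^j$ choices, and each is realised with probability at most $n^{-j}$. The expected number of such cycles is thus at most $K(4K\log^3n)^K=n^{o(1)}$. This gives (d). □

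For a set $B$, define $\theta(B)$ by $|B|=\alpha(\theta(B))(k+1)$. Each $B_\theta$ maximises $s$ among sets of at most its size, and $\beta\circ\alpha^{-1}$ is uniformly continuous on $[0,1]$. So (b) and (c) give, for all $B$,
$$s(B)\le2n\beta(\theta(B))+o(n),\qquad r(B)\le n\beta(\theta(B))^2+o(n). \tag{3}$$

Small components of $\Gamma_\sigma$ are almost all trees, so they cannot create many circuits. To state this, we use the following notation:

- $d(\sigma)$ is the number of sections that are not circuits of $\sigma$;
- $B(\sigma)$ is the set of sections in *large* components of $\Gamma_\sigma$, those with more than $K$ vertices;
- $\hat\sigma$ is $\sigma$ with all edges of the other, *small*, components reset.

Note that $|B(\sigma)|\le d(\sigma)$.

**Lemma 4.** *Assume (d). For every state $\sigma$, the small components have $O(k)$ edges in total, and*
$$\lambda(\sigma)\le k-\frac{d(\sigma)+|B(\sigma)|}{2}+\xi(\hat\sigma)+o(k). \tag{4}$$

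*Proof.* By (d), the cyclomatic numbers of the small components sum to at most $\sqrt n$. This gives the edge bound. By Lemma 2, it also shows that the small components that are not trees carry at most $2\sqrt n$ circuits.

Each tree carries one circuit. There are $k+1-d(\sigma)$ one-vertex trees, and at most $(d(\sigma)-|B(\sigma)|)/2$ other small trees. The large components carry at most $(k+1)/K+\xi(\hat\sigma)$ circuits. Adding these counts gives (4). □

### 3.2 Counting States with Many Circuits

Call a state *light* if it folds at most $M$ dispersed repeats. Let $N(B,z)$ be the number of light states that have excess at least $z$ and agree with $\sigma^*$ at every dispersed repeat outside $R(B)$.

**Proposition 1.** *Whp, for all sets $B$ and all integers $0\le z\le M$,*
$$N(B,z)\le2^{\,r(B)-z\log n+o(n)} .$$

*Proof.* Fix $B$ and $z$, and condition on the skeleton and on $R(B)$. Describe a state by a *pattern*. This gives a pairing for each block, and one of the labels "true", "other transition" or "fold" for each repeat in $R(B)$. The number of light patterns is at most
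$$3^k\,2^{r(B)}\sum_{j\le M}\binom nj=2^{r(B)+o(n)} .$$
This settles $z=0$, so let $z\ge1$.

Fix a pattern and a set $T\subseteq R(B)$ of $z$ repeats not labelled "true". We bound the probability that resetting $T$ lowers the number of circuits by $z$. Condition further on all passages outside $T$, with their positions. The remaining $2z$ sites lie in $B$, and all ways of filling them with the passages of $T$ are equally likely.

Let $\tau$ be the state given by the pattern with $T$ reset. It passes straight through each of these $2z$ sites. Its circuits, read as cyclic sequences of positions, therefore do not depend on the filling. By Lemma 1, two conditions are necessary.

- The matching that $T$ induces on the $2z$ sites must stay within the circuits of $\tau$ and have no crossing. Cutting the circuits open and concatenating them shows that at most $\frac{(2z)!}{z!(z+1)!}$ matchings qualify, out of $\frac{(2z)!}{2^zz!}$.
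- Each of the $z$ prescribed changes must be the splitting one. Reversing one copy of a repeat exchanges the effects of "fold" and "other transition" on its two sites. Given the matching, this condition therefore has probability $2^{-z}$.

Both hold with probability at most $1/(z+1)!$. By Lemma 2 and a union bound over $T$, the pattern has excess at least $z$ with probability at most
$$\binom nz\frac1{(z+1)!}\le n^{-z}\Big(\frac{en}{z}\Big)^{2z}\le n^{-z}\Big(\frac{en}{M}\Big)^{2M}=n^{-z}\,2^{o(n)} .$$

Thus $\mathbb E\big[N(B,z)\,2^{-r(B)}\big]\le n^{-z}2^{o(n)}$. Apply Markov's inequality with the factor $n^22^{k+1}=2^{o(n)}$, and take a union bound over $B$ and $z$. □

### 3.3 Recovery Above the Threshold

**Theorem 1.** *Let $c>c^*$ and $\gamma=\min\{1/2,\,1-c^*/c\}$. Whp, every solution of NPSP that fails to recover $d$ sections has*
$$\text{score}\le S^*-\gamma d+o(k).$$
*In particular, whp the optimum is $S^*+o(k)$ and every optimal solution has accuracy $1-o(1)$.*

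*Proof.* Assume the conclusions of Lemma 3 and Proposition 1. Let $\sigma$ be a light state and $B=B(\sigma)$. The state $\hat\sigma$ is counted by $N(B,z)$ for $z=\min\{\xi(\hat\sigma),M\}$. Hence $z\log n\le r(B)+o(n)$, which forces $z<M$. By (3) and (2),
$$\xi(\hat\sigma)\le\frac{r(B)}{\log n}+o(k)\le\frac{c^*\alpha(\theta(B))\,n}{\log n}+o(k)=\frac{c^*}{c}|B|+o(k).$$
Substitute this into (4) and use $|B|\le d(\sigma)$:
$$\lambda(\sigma)\le k-\gamma\,d(\sigma)+o(k). \tag{5}$$

Now take a solution that pairs $m$ repeats. If $m\ge M$, folding just $M$ of them gives a light state with more than $M$ circuits. This contradicts (5), since $k=o(M)$. So the state $\sigma$ obtained by folding all $m$ is light, and $\lambda(\sigma)\ge m+1$.

Every section contains a mark of some block. If the section is a circuit of $\sigma$, that block is folded, so the solution pairs it. The section is then one of the $m+1$ pieces of the walk. Thus $d(\sigma)=d$, and the inequality follows from (1) and (5). The last sentence of the theorem holds because $S^*$ is attained. □

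### 3.4 Impossibility Below the Threshold

Let $Z(H)$ be the number of genomes in $\Omega$ with instance $H$. Given $H$, the genome $g$ is uniform among them.

**Proposition 2.** *Whp, $Z(H)\ge2^{\Psi(B)-o(n)}$ for every set $B$ of sections.*

*Proof.* Adding two sections to $B$ lowers $\Psi(B)$ by at most $2\log n$. So we may assume that $B$ contains $L_0$ and $L_k$. Put $b=|B|$.

The sections outside $B$ join the blocks into $b-1$ *runs* of consecutive blocks. For a run $u_i,\dots,u_j$, record the ordered pair of subwords of $g$ from $u_i$ to $u_j$ and from $\bar u_j$ to $\bar u_i$. Let $D$ be the unordered set of these $b-1$ records. It determines $b$, $s=s(B)$ and $r=r(B)$, and hence $\Psi(B)$.

Each pair $(g,B)$ with a given $D$ is obtained exactly once as follows. Order the runs, choose a transition for each of the $r$ repeats absent from $D$, and insert the $s$ remaining copies, with orientations, into the $2b-1$ gaps. With $h=s+2b-1$, the number of these pairs is
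$$(b-1)!\;2^{r}\,2^{s}\,\frac{(h-1)!}{(2b-2)!} .$$

Their instances differ only in a perfect matching of $2h$ ports, so there are at most $2^hh!$ different instances. For large $n$ we have $2b\le n$ and $h\le3n$. The average number of pairs per instance is then at least
$$\frac{2^r\,(b-1)!}{2^{2b-1}\,h\,(2b-2)!}\ge\frac{2^r}{4^b\,3n\,n^b}\ge2^{\Psi(B)}\,8^{-k}.$$

Call $(g,B)$ *bad* if $Z(H)<2^{\Psi(B)}32^{-k}$. Since $g$ and $D$ determine $B$, an instance $H$ accounts for at most $Z(H)$ pairs with a given $D$. Hence at most a fraction $4^{-k}$ of the pairs with a given $D$ are bad. Summing over $D$, there are at most $4^{-k}2^{k-1}|\Omega|$ bad pairs. So $g$ belongs to a bad pair with probability at most $2^{-k}$. □

**Theorem 2.** *Let $c<c^*$ and $\eta>0$. Every estimator, whatever its running time, whp has accuracy at most $\rho(c)+\eta$.*

*Proof.* Assume that $g$ satisfies Lemma 3 and Propositions 1 and 2. Draw $g'$ uniformly among the genomes with instance $H$. Its true state $\sigma'$ is light and has $k+1$ circuits. We show that $g'$ shares almost none of the long sections of $g$.

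*Step 1: counting the alternatives.* Fix $B$ and suppose that $B(\sigma')=B$. Since $d(\sigma')\ge|B|$, inequality (4) gives $\xi(\hat\sigma')\ge|B|-o(k)$. Proposition 1 leaves at most $2^{\Psi(B)+o(n)}$ possibilities for $\hat\sigma'$.

The state $\sigma'$ differs from $\hat\sigma'$ at $O(k)$ repeats, which allows $2^{o(n)}$ choices. The genome $g'$ is determined by $H$, $\sigma'$ and its $k$ block transitions. So at most $2^{\Psi(B)+o(n)}$ genomes $g'$ have $B(\sigma')=B$.

On the other hand, Proposition 2 applied to $B_{\theta_c}$ gives $Z(H)\ge2^{n\psi(\theta_c)-o(n)}$. There are only $2^{o(n)}$ sets $B$. Hence whp the set $B'=B(\sigma')$ satisfies
$$\Psi(B')\ge n\psi(\theta_c)-o(n). \tag{6}$$

*Step 2: locating $B'$.* By (3), $\Psi(B')\le n\psi(\theta(B'))+o(n)$. As $\theta_c$ is the unique maximiser of $\psi$, (6) forces $\theta(B')=\theta_c+o(1)$. Then (3), (6) and Lemma 3 give
$$|B'|=|B_{\theta_c}|+o(k),\qquad s(B')=s(B_{\theta_c})+o(n).$$

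Put $w(L)=s(\{L\})-\theta_cn/k$, which is positive exactly on $B_{\theta_c}$. It follows that
$$\sum_{L\in B_{\theta_c}\triangle B'}|w(L)|=\sum_{L\in B_{\theta_c}}w(L)-\sum_{L\in B'}w(L)=o(n).$$

Fix $\varepsilon>0$, and call a circuit *long* if it has more than $(\theta_c+\varepsilon)n/k$ dispersed passages. A long section has $w(L)>\varepsilon n/k$. So all but $o(k)$ long sections of $g$ lie in $B'$. No member of $B'$ is a section of $g'$. Hence $g$ and $g'$ share $o(k)$ long sections whp, and also in expectation.

*Step 3: arbitrary estimators.* For a long circuit $C$, let $q_C=\Pr[C\text{ is a section of }g\mid H]$. Given $H$, the genomes $g$ and $g'$ are independent and identically distributed. Step 2 therefore says that $\mathbb E\sum_Cq_C^2=o(k)$.

An estimator outputs at most $2k+1$ circuits that contain a mark. By the Cauchy–Schwarz inequality, the expected number of long sections in its output is at most
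$$\Big((2k+1)\,\mathbb E\sum_Cq_C^2\Big)^{1/2}=o(k).$$
Whp the sections that are not long form a fraction $1-\alpha(\theta_c+\varepsilon)+o(1)$ of all sections. Choosing $\varepsilon$ small enough proves the theorem. □

Theorem 2 applies to every NPSP solver, so the constant in Theorem 1 cannot be lowered.

## 4 Algorithmic Results

A section with few dispersed repeats can be found by exhaustive search. Finding it fixes the transitions of its repeats, which shortens the search for other sections. We show that this process reaches the bound of Theorem 2.

### 4.1 The Peeling Algorithm

A *candidate* is a circuit with exactly two marks, of some state that folds all blocks and no dispersed repeat. Its *length* is its number of dispersed passages.

The algorithm has constant parameters $\varepsilon\in(0,1/2)$ and $0=t_0<t_1<\dots<t_J$. Put $\ell=\lfloor(1-\varepsilon)\log n\rfloor$ and $F_0=\emptyset$. For $j=1,\dots,J$:

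1. *Freeze* exactly the dispersed repeats visited by $F_{j-1}$, with the transitions used there. Port-disjoint candidates cannot disagree on a transition.
2. List all candidates of length at most $t_jn/k$ that respect the frozen transitions and visit at most $\ell$ unfrozen dispersed repeats.
3. Let $F_j$ be any maximal port-disjoint subfamily of the list.

The output is $F_J$. To build the list, walk from each mark and branch at each newly met unfrozen repeat. Given $H$, the total time is $O(k\,2^\ell\log n)=O(n^2)$.

### 4.2 Accuracy

**Theorem 3.** *For every $c>0$ and $\eta>0$ there are parameters for which the peeling algorithm whp has accuracy at least $\rho(c)-\eta$. For $c>c^\circ$ this is $1-\eta$.*

*Proof.* Choose a finite $t\in(0,\theta_c)$ with $\alpha(t)<\alpha(\theta_c)+\eta$. On $[0,t]$ we have $x\beta(x)<c$. So there are $\varepsilon>0$ and a grid ending at $t_J=t$ such that
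$$t_j\,\beta(t_{j-1})\le(1-2\varepsilon)\,c\qquad(1\le j\le J). \tag{7}$$

Let $A_0=\emptyset$, and for $j\ge1$ let $A_j$ be the set of sections outside $B_{t_j}$. By Lemma 3(b), it suffices to prove that whp $|F_j\triangle A_j|\le n^{1-\Omega(1)}$ for each $j$.

Let $I_j$ be the list that round $j$ would produce if $F_{j-1}$ were $A_{j-1}$. In that round all frozen transitions are true, and the unfrozen repeats are those of $R(B)$, where $B=B_{t_{j-1}}$. The only sections that can occur in $I_j$ are those of $A_j$. Fix a skeleton satisfying Lemma 3(a) and (b).

*Few sections are missing from $I_j$.* Take $L\in A_j$ with $L\ne L_k$, and expose the partners of its sites one at a time. Each new partner lies in $B$ with conditional probability at most $\beta(t_{j-1})+o(1)$. The number of unfrozen repeats on $L$ is thus dominated by a binomial variable with $O(\log n)$ trials. By (7) its mean is at most $(1-2\varepsilon+o(1))\log n$. By Hoeffding's inequality it exceeds $\ell$ with probability $n^{-\Omega(1)}$. Hence whp $|A_j\setminus I_j|\le n^{1-\Omega(1)}$.

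*Few members of $I_j$ are false.* Condition also on the passages and positions of the frozen repeats. By Lemma 3(c) we may assume $r(B)=\Omega(n)$. The other sites are still uniformly matched.

A listed candidate is traced by a walk from a mark. The walk is specified by a word of $\ell$ bits, which tell it whether to keep or switch the true transition at each new unfrozen repeat. Fix the mark and the word, and expose the two passages of an unfrozen repeat when the walk first meets it.

Call a section *known* if it contains the starting mark or an exposed site. The walk stays within known sections. A *collision* occurs if a newly exposed partner site lies in a section that was already known. By (a), the probability of a collision is at most
$$\frac{\ell(\ell+1)\log^3n}{2r(B)-2\ell}=O\Big(\frac{\log^5n}{n}\Big).$$

Suppose that the walk traces a candidate without a collision. Let $\sigma$ make the same choices as the walk and agree with $\sigma^*$ elsewhere. Then $\Gamma_\sigma$ is a forest. By Lemma 2, the candidate contains all ports of one component. Two sections together have at least three marks, so this component is a single section, and the candidate is that section.

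Every false candidate therefore requires a collision. Their expected number is $O(k\,2^\ell\log^5n/n)=n^{1-\varepsilon+o(1)}$. Altogether, whp $|I_j\triangle A_j|\le n^{1-\Omega(1)}$.

*Errors grow slowly.* Call a dispersed repeat *tainted* if a member of $F_{j-1}\triangle A_{j-1}$ visits it. The number of tainted repeats is $y=O(|F_{j-1}\triangle A_{j-1}|\log n)$. A candidate that avoids them is in the actual list if and only if it is in $I_j$. At most two members of a port-disjoint family visit any one repeat. Therefore
$$|F_j\setminus A_j|\le|I_j\setminus A_j|+2y .$$

Consider a section in $A_j\setminus F_j$. Either it is not in $I_j$, or it visits a tainted repeat, or by maximality it shares a port with a member of $F_j\setminus A_j$. Listed candidates have $O(\log n)$ ports. It follows that
$$|F_j\triangle A_j|=O(\log^2n)\,\big(|I_j\triangle A_j|+|F_{j-1}\triangle A_{j-1}|\big).$$
Since $J$ is constant, induction on $j$ completes the proof. □

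## 5 Conclusion

For random genomes with error-free links and two-copy repeats, maximising nested pairs recovers almost all sections as soon as $c>c^*$, and no method does so for $c<c^*$. Below the threshold, the best possible accuracy is $\rho(c)$, and peeling approaches it in quadratic time.

The model isolates one source of error, the ambiguity created by dispersed repeats. It is not a calibrated model of chloroplast genomes, whose two arms are nearly identical and whose data may have missing or false links.

Two questions remain open. We have not shown that the NPSP optimum itself reaches accuracy $\rho(c)$ when $c<c^*$. For $c^*<c<c^\circ$ the optimum is almost entirely correct, but we have neither a polynomial-time method of that accuracy nor a proof of hardness. Instances from this window may be useful benchmarks for the integer programs of [6,7].

## References

1. Dimitris Achlioptas and Amin Coja-Oghlan. Algorithmic barriers from phase transitions. In *Proceedings of FOCS*, 2008.
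2. Richard Arratia, Béla Bollobás, Don Coppersmith, and Gregory B. Sorkin. Euler circuits and DNA sequencing by hybridization. *Discrete Applied Mathematics*, 104:63–96, 2000.
3. Vivek Bagaria, Jian Ding, David Tse, Yihong Wu, and Jiaming Xu. Hidden Hamiltonian cycle recovery via linear programming. arXiv:1804.05436, 2018.
4. Robert Brijder. Sorting by reversals and the theory of 4-regular graphs. arXiv:1701.07463, 2017.
5. Jian Ding, Yihong Wu, Jiaming Xu, and Dana Yang. Consistent recovery threshold of hidden nearest neighbor graphs. arXiv:1911.08004, 2019.
6. Victor Epain and Rumen Andonov. Integer programming approach for nested pairs genome scaffolding. Preprint hal-03613353, 2022.
7. Victor Epain and Rumen Andonov. Global exact optimisations for chloroplast structural haplotype scaffolding. *Algorithms for Molecular Biology*, 19:5, 2024.
8. Julia Gaudio, Colin Sandon, Jiaming Xu, and Dana Yang. Phase transitions in planted $k$-factor recovery. arXiv:2503.08984, 2025.
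9. Michael Luby, Michael Mitzenmacher, Amin Shokrollahi, and Daniel Spielman. Efficient erasure correcting codes. *IEEE Transactions on Information Theory*, 47(2), 2001.
10. Cyril Méasson, Andrea Montanari, and Rüdiger Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. arXiv:cs/0506083, 2005.
11. Elchanan Mossel, Jonathan Niles-Weed, Youngtak Sohn, Nike Sun, and Ilias Zadik. Sharp thresholds in inference of planted subgraphs. In *Proceedings of COLT*, 2023.
12. Abolfazl Motahari, Guy Bresler, and David Tse. Information theory of DNA shotgun sequencing. *IEEE Transactions on Information Theory*, 59(10), 2013.
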